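# Graph Discovery Without Excitation: A Sharp Threshold and the Minimax Regret Exponent for Networked Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study restless bandits whose $N$ arms interact through an unknown directed graph of in-degree $d$, with delayed, persistent and possibly saturated spillovers. Existing guarantees for this model assume Fisher excitation and compete with a truncated rollout oracle. We assume no excitation or identifiability, and compete with the optimal policy of the full coupled system. Learnability is governed by a reproduction number $R$. For every $R<1$, a Bernoulli trial followed by least squares and planning has regret $O(NT(\log N/T)^\kappa)$ for some $\kappa>0$. At $R=1$, every learner can suffer linear regret until $T$ is of order $N^d$. We also determine the order of the best exponent. For large $d$ and $d^{-1/10}\le R\le 1-d^{-1/10}$, it is

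$$\kappa^\star=\exp\Big(-\Theta\Big(\frac{\log^2 d}{\log(1/R)}\Big)\Big).$$

Adaptive exploration cannot improve on the Bernoulli trial at this scale. The main tool is an overlap inequality: below the threshold, random actions produce every local event with at least a fixed power of its probability under any feedback policy.

## 1 Introduction

Networked restless bandits model budgeted interventions whose effects spread from one arm to others. Anonymous (2027) introduced a version in which the spillover graph is unknown, exposures persist over time, and responses can saturate. Their algorithm, N-GDOI, attains $\widetilde O(T^{2/3})$ regret against a finite-horizon rollout oracle. Its analysis assumes that exploration excites every sparse direction where the response is not saturated. It also assumes a good initial estimate and local curvature of the loss.

Excitation is a property of the unknown system, and it fails easily. Some sources may become active only after a long chain of coordinated interventions. Some targets may respond only when several such sources are active together. The graph may then be unidentifiable, but a planner needs good decisions more than it needs the graph. Generic structure-learning methods require no excitation, but their bounds carry a factor of order $N^d$ (Rosenberg & Mansour, 2021). They say nothing when there are more arms than rounds. This raises the following question.

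> *With no assumption that the data are informative, when can a learner approach the optimal policy of a large unknown network, and at what rate?*

The answer depends on whether a change to one arm's state dies out. Our contributions are as follows.

- **Overlap from contraction.** In a subcritical network, independent random actions cover every adaptive policy on local events, up to a power that does not depend on the network size or the horizon (Theorem 1).
- **Regret against the optimal policy.** Below the threshold, per-arm regret decays polynomially in $T/\log N$ for every Lipschitz link (Theorem 2).
- **A sharp threshold.** At the threshold, order $N^d$ rounds can be necessary (Theorem 3).
- **The minimax exponent.** Our upper and lower bounds on $\log(1/\kappa^\star)$ agree up to a constant factor (Theorem 4).

These results are statistical. We assume access to a planner for a known model. Appendix A discusses earlier work, and Appendix B contains all proofs.

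## 2 Problem Formulation

We use the model of Anonymous (2027), with signals, exposures and local rewards scaled to $[0,1]$.

**Arms and interventions.** Arm $i\in[N]$ has a state $s_i^t$ in a finite set and an exposure $z_i^t\in[0,1]$. At round $t$ the learner observes $(s^t,z^t)$ and selects $a^t\in\{0,1\}^N$ with $\|a^t\|_1\le M$. Arm $i$ emits the signal $x_i^t=g_i(s_i^t)+a_i^t\Delta_i(s_i^t)\in[0,1]$. For a fixed action, changing the state changes the signal by at most $L_x\le1$.

**Unknown graph.** A matrix $P\in\mathbb R_+^{N\times N}$ is admissible if its diagonal is zero and each column has at most $d$ nonzero entries, with sum at most $P_{\max}$. Out-degrees are unrestricted. The admissible matrix $P^\star$ is the only unknown.

**Exposure dynamics.** Exposures follow

$$z_j^{t+1}=\sigma\big(\alpha z_j^t+\langle P^\star_{\cdot j},x^t\rangle\big)+\eta_j^{t+1}.\tag{1}$$

The link $\sigma:\mathbb R\to[\nu,1-\nu]$ is $L_\sigma$-Lipschitz and may be flat on intervals. The vectors $\eta^t\in[-\nu,\nu]^N$ are i.i.d. with mean zero. Their coordinates may be dependent.

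**Transitions and rewards.** Given $z^{t+1}$, the arms move independently according to kernels $\mathbb P_i(\cdot\mid s_i^t,a_i^t,z_i^{t+1})$ that satisfy

$$\big\|\mathbb P_i(\cdot\mid s,a,z)-\mathbb P_i(\cdot\mid s',a,z')\big\|_{\rm TV}\le\beta\,1\{s\ne s'\}+L|z-z'|.$$

The reward is $r(s,z,a)=\sum_i r_i(s_i,a_i,z_i)$, where each $r_i\in[0,1]$ is $L_r$-Lipschitz in $z_i$. The regret is

$$\mathrm{Reg}_T=\sup_\pi\mathbb E^\pi\sum_{t<T}r(s^t,z^t,a^t)-\mathbb E\sum_{t<T}r(s^t,z^t,a^t).$$

The supremum is over all budget-feasible, non-anticipating policies that know $P^\star$.

**Reproduction number.** When $\alpha L_\sigma<1$, define

$$R_0=\beta+\frac{L\,L_\sigma L_xP_{\max}}{1-\alpha L_\sigma}.\tag{2}$$

Averaged over arms, $R_0$ bounds the expected number of later state changes directly caused by one state change. The condition $R_0<1$ is a per-arm form of the contraction condition that Anonymous (2027, Appendix C.8) use to bound a rollout constant.

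**Instance class and exponent.** Fix $\lambda\in[0,1)$, $G\ge4$ and $\varphi\in(0,1/2]$ throughout. The class $\mathfrak M(R,d)$ consists of all instances with

$$R_0\le R,\qquad 0\le\alpha L_\sigma\le\lambda,\qquad L,L_\sigma,L_r,P_{\max}\le G,\qquad M\ge\varphi N.$$

Let $\kappa^\star(R,d)$ be the supremum of all $\kappa\ge0$ with the following property. For some $C$ and some learner,

$$\mathrm{Reg}_T\le C\,N\,T^{1-\kappa}(\log N)^C$$

holds on the whole class, for all $N\ge3$ and all $T$ with $M\ge12\log T$. This restriction allows horizons exponential in $N$.

## 3 The Randomize–Fit–Plan Algorithm

The algorithm runs a randomized trial, fits each column by prediction error, and then acts optimally for the fitted model. Its parameter $\theta\in(0,1)$ is specified in Theorem 2.

**Algorithm 1 (Randomize–Fit–Plan).** Set $p=\varphi/2$, $u=T/\log N$ and $n=\min\{T,\lceil u^{2/(2+\theta)}\log N\rceil\}$.

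1. For $t<n$, draw the coordinates of $a^t$ independently from Bernoulli$(p)$. Play $0$ if the draw exceeds the budget.
2. Let $\mathcal W_j$ be the set of admissible $j$th columns whose entries are multiples of $1/\lceil u\rceil$. Compute
$$\widehat P_{\cdot j}\in\arg\min_{w\in\mathcal W_j}\sum_{t<n}\big[z_j^{t+1}-\sigma(\alpha z_j^t+\langle w,x^t\rangle)\big]^2.$$
3. For $t\ge n$, follow an optimal feedback policy of the model $\widehat P$.

For fixed $d$, Step 2 takes polynomial time by enumeration and needs no initial estimate. The matrix $\widehat P$ need not be close to $P^\star$. The analysis shows that it nevertheless predicts well under every policy.

## 4 Theoretical Analysis

We first prove an overlap inequality for general controlled networks. We then convert it into a regret bound and give the lower bounds.

**Controlled networks.** Consider a finite ordered set of *sites*. Each is a binary *action site* or a finite-valued *state site*, and the last site $o$ is a binary state site. Each state site $v$ has a set $\mathrm{pa}(v)$ of earlier parents and a kernel $\mu_v$ with

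$$\|\mu_v(\cdot\mid y)-\mu_v(\cdot\mid y')\|_{\rm TV}\le\sum_{u\in\mathrm{pa}(v)}c_{uv}1\{y_u\ne y'_u\}.\tag{3}$$

A *controlled process* $Y$ assigns values to the sites in order. Given the past, each state is drawn from its kernel. Each action is an arbitrary randomized function of the entire past. In the *Bernoulli process*, every action is instead a fresh Bernoulli$(p)$ variable.

For $R\in(0,1)$, an integer $D\ge1$ and $p\in(0,1/2]$, set

$$\varepsilon=\Big(\frac{R(1-R)}{20D}\Big)^2,\quad \xi=R^{-1/4},\quad h=\Big\lceil\frac{\log(1/\varepsilon)}{\log\xi}\Big\rceil,\quad \theta=\Big(1+\frac{3D^h\log(1/p)}{\log\xi}\Big)^{-1}.\tag{4}$$

**Theorem 1 (Overlap from contraction).** *Suppose that:*

*(a) for each state site $v\ne o$, the coefficients of its state parents sum to at most $R$;*

*(b) the parents of each state site are partitioned into blocks $1,2,\dots$ of size at most $D$, with $c_{uv}\le\varepsilon^{3(k-1)}$ in block $k$.*

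*Let $P_{\rm B}$ be the probability that $o$ takes the value $1$ in the Bernoulli process. Then every controlled process satisfies*

$$\Pr(Y_o=1)\le3R^{-1/2}P_{\rm B}^{\,\theta}.$$

Condition (b) is automatic for in-degree at most $D$, since coefficients can be truncated at one. The later blocks accommodate persistent exposures.

**Remark 1.** Decay of correlations gives a much weaker conclusion. To reproduce an event of probability $\delta$, one could match every action in its backward cone of depth $O(\log(1/\delta))$. That cone can contain $\mathrm{poly}(1/\delta)$ actions, so the resulting bound is $\exp(-\mathrm{poly}(1/\delta))$. Our proof finds a random set of only $O(\log(1/\delta))$ actions that need to be matched.

**Regret below the threshold.** Let $K$ be the least positive integer with

$$G^3\lambda^K\le\Big(\frac{R(1-R)}{120\,dK}\Big)^6.\tag{5}$$

Then $K=O(\log\frac{d}{R(1-R)})$, and $K=1$ when $\lambda=0$.

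**Theorem 2 (Subcritical regret).** *Let $R\in(0,1)$, and let $\theta$ be given by (4) with $D=6dK$ and $p=\varphi/2$. For every $0<\kappa<\theta/(2+\theta)$ there is a constant $C=C(R,d,\lambda,G,\varphi,\kappa)$ such that Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le C\,NT\Big(\frac{\log N}{T}\Big)^{\kappa}$$

*on $\mathfrak M(R,d)$ whenever $M\ge12\log T$.*

**Remark 2.** Average regret $\delta$ per arm is therefore reached after $O(\delta^{-1/\kappa}\log N)$ rounds of a single trajectory. If $\lambda=0$ and $R\to0$, then $\theta\to1$. The rate then approaches the $T^{2/3}$ of N-GDOI, now against the optimal policy and without excitation. A planner whose actions are within $\varepsilon_{\rm opt}$ of maximizing the fitted optimal $Q$-function adds at most $T\varepsilon_{\rm opt}$ to the bound.

**Failure at the threshold.** The following lower bounds hold for all adaptive learners. They use a smooth nondecreasing link and noiseless exposures.

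**Theorem 3 (Sharp threshold).** *For each $d\ge1$ there is $c_d>0$ with the following property. If $N$ is even, $M=N/2$ and $16\le T\le\frac14(N/(8d))^d$, then every learner has*

$$\mathrm{Reg}_T\ge c_d\,NT$$

*on some instance of $\mathfrak M(1,d)$. Consequently, $\kappa^\star(R,d)>0$ if and only if $R<1$. Moreover, for $1/2<R<1$,*

$$\kappa^\star(R,d)\le\frac{\log(1/R)}{\log(2R)}.$$

**The minimax exponent.** The exponent in Theorem 2 is quasi-polynomially small in $d$. This dependence is unavoidable.

**Theorem 4 (Minimax exponent).** *There are absolute constants $c,d_0>0$ and a constant $C=C(\lambda,G,\varphi)$ such that, for $d\ge d_0$ and $d^{-1/10}\le R\le1-d^{-1/10}$,*

$$c\,\frac{\log^2d}{\log(1/R)}\le\log\frac1{\kappa^\star(R,d)}\le C\,\frac{\log^2d}{\log(1/R)}.$$

**Remark 3 (Interpretation).** A signal survives about $\log d/\log(1/R)$ propagation steps before its strength falls to $1/d$. At each step, a saturated response can require polynomially many of its $d$ sources to be active together. The number of actions that must be coordinated is the product of these requirements. Theorem 1 shows that longer cascades cannot make the exponent worse in order. In particular, no exploration rule, Fisher-aware or otherwise, can retain a $T^{2/3}$ rate with polylogarithmic per-arm dependence on $N$ once excitation is dropped.

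## 5 Conclusion

Without excitation, graph-discovering restless bandits are uniformly learnable in logarithmically many rounds exactly when they are subcritical. Below the threshold, a plain randomized trial attains the minimax exponent on the scale of Theorem 4.

Several questions remain. For fixed $d$ and $R\uparrow1$, we show only that $\kappa^\star$ lies between $\exp(-\widetilde O(1/(1-R)))$ and $O(1-R)$. Our hard instances have large out-degrees and non-monotone local kernels, so narrower classes may admit better exponents. We also do not address efficient planning, latent exposures or vanishing budget fractions.

## References

- A. Agarwal, A. Agarwal, L. Masoero and J. Whitehouse. Multi-armed bandits with network interference. arXiv:2405.18621, 2024.
- Anonymous. Graph-discovering for networked restless multi-armed bandits with nonlinear delayed propagation. Submission to ICLR, 2027.
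- J. A. Bagnell and A. Y. Ng. On local rewards and scaling distributed reinforcement learning. *NeurIPS*, 2005.
- J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Annals of Probability*, 1994.
- R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 1970.
- F. Faizal, A. Ozdaglar and M. Wainwright. Local policies for graph-structured Markov decision processes. *ICML*, 2026.
- A. Gleich, E. Laber and A. Volfovsky. Adaptive policy learning under unknown network interference. arXiv:2605.11191, 2026.
- A. Hallak, F. Schnitzler, T. Mann and S. Mannor. Off-policy model-based learning under unknown factored dynamics. *ICML*, 2015.
- B. Hao, T. Lattimore, C. Szepesvári and M. Wang. Online sparse reinforcement learning. *AISTATS*, 2021.
- Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.
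- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 2010.
- G. Qu, Y. Lin, A. Wierman and N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. *NeurIPS*, 2020.
- A. Rosenberg and Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. *NeurIPS*, 2021.
- L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 1984.
- F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 1997.
- X. Wang, H. Bastani, O. Bastani and Z. Ren. Learning to target with network interference. arXiv:2605.27794, 2026.

## A Related Work

**Unknown interaction graphs.** The model is due to Anonymous (2027). Bandits with unknown interference have been studied by Agarwal et al. (2024), Gleich et al. (2026) and Wang et al. (2026). Our algorithm has the explore-then-commit form used by Agarwal et al. In those static models, the learner directly sets the inputs of every response. Here the inputs include states, which may be reachable only through the unknown dynamics.

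**Factored and sparse MDPs.** Bagnell & Ng (2005) obtain sample complexity logarithmic in the number of agents, given the structure and an exploration policy. Hallak et al. (2015) allow unknown structure, but their bounds contain visitation ratios between the target and behavior policies. Rosenberg & Mansour (2021) obtain $\sqrt T$ regret with a factor counting all candidate parent sets. For sparse linear MDPs, Hao et al. (2021) show that regret can be linear in the data-poor regime, and that an exploratory policy restores a $T^{2/3}$ rate. Our results derive coverage from the dynamics and identify where it ceases to hold.

**Contraction and overlap.** Conditions of Dobrushin (1970) type give locality of values and policies on known networks (Qu et al., 2020; Faizal et al., 2026). Hu & Wager (2023) find off-policy evaluation exponents that depend on mixing and overlap. Their setting has one action per unit and time step, so matching all recent actions has only polynomial cost. In a network, the backward cone grows exponentially.

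**Techniques.** Theorem 1 has the form of a dimension-free Harnack inequality (Wang, 1997). Its proof uses disagreement paths (van den Berg & Maes, 1994) and witness-tree counting in the spirit of Moser & Tardos (2010). The value comparison is a simulation lemma (Kearns & Singh, 2002). Hiding a reward behind one leaf of a tree is a standard lower-bound device, and repeated amplification by gates is familiar from Valiant (1984).

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

We replace the controller's actions by random ones, one at a time. We refuse any replacement that changes the outcome, and we leave untouched all actions near the path that explains a refusal. The explanations form a tree with an exponential tail.

**Step 1: hybrid processes.** For every set $I$ of action sites we construct a process $Y^I$, with $Y^\emptyset=Y$. All processes are built together, site by site, using fresh randomness.

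At an action site $v$, draw $b_v\sim\mathrm{Bernoulli}(p)$. Put $Y_v^I=b_v$ if $v\in I$, and $Y_v^I=Y_v$ otherwise.

At a state site $v$, treat the nonempty sets $I$ in order of size. Let $I^-$ be $I$ without its last site. Given $Y_v^{I^-}$, draw $Y_v^I$ so that the pair is a maximal coupling of $\mu_v(\cdot\mid Y^{I^-})$ and $\mu_v(\cdot\mid Y^I)$. By induction on $|I|$, each $Y_v^I$ has law $\mu_v(\cdot\mid Y^I)$ given everything generated before site $v$.

Say that $I$ *splits* at $u$ if $Y_u^I\ne Y_u^{I^-}$. If $I$ splits at a state site $v$, it *blames* one parent $u$ at which it also splits, chosen with probability proportional to $c_{uv}$. By (3), this is well defined almost surely, and

$$\Pr(I\text{ splits at }v\text{ and blames }u\mid\text{everything before }v)\le c_{uv}.\tag{6}$$

The only action site at which $I$ can split is its last element. So if $I$ splits at $o$, the blames trace a directed path from that element to $o$.

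Write $I^c$ for the action sites outside $I$. For any configuration $y$, successive conditioning gives

$$\Pr(Y^I=y)\le\prod_{v\text{ state}}\mu_v(y_v\mid y)\prod_{v\in I}p^{y_v}(1-p)^{1-y_v}.$$

The Bernoulli probability of $y$ is this product times $|I^c|$ further factors, each at least $p$. Hence

$$\Pr(Y_o^I=1)\le p^{-|I^c|}P_{\rm B}.\tag{7}$$

**Step 2: trees and protected actions.** A *tree* is a subtree of the parent graph, directed toward $o$, whose leaves are action sites. We also allow the trivial tree $\{o\}$, which has no leaves.

Order each parent set consistently with its blocks. For a state vertex $v$ of a tree $\tau$, let $u(v)$ be the last parent joined to $v$ in $\tau$, and let $k(v)$ be the block of $u(v)$. Define

$$\omega(\tau)=\prod_vc_{u(v)v},\qquad W(\tau)=\prod_v\xi\,\varepsilon^{-(k(v)-1)},\qquad|\tau|=\sum_vk(v),$$

where $v$ ranges over the state vertices. For the trivial tree, take $k(o)=1$ and $\omega=1$. Since $1/\varepsilon\ge\xi$, we have $W(\tau)\ge\xi^{|\tau|}$.

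An action site $m$ is *protected* by $\tau$ if the parent graph has a path $m=u_0\to\cdots\to u_r\to v$ such that:

- $v$ is a state vertex of $\tau$, and $u_r$ lies in one of its first $k(v)$ blocks;
- $u_{i-1}$ lies in the first block of $u_i$ for $1\le i\le r$;
- $0\le r<h$.

The set $S(\tau)$ of protected sites contains the leaves of $\tau$ and grows with $\tau$. For each $v$ there are at most $k(v)D$ choices of $u_r$, and each leads back to at most $D^{h-1}$ action sites. Thus

$$|S(\tau)|\le D^h|\tau|.\tag{8}$$

**Step 3: the scan.** Start with $I=\emptyset$ and $\tau=\{o\}$. Visit the action sites $m$ in order.

1. If $m\in S(\tau)$, do nothing.
2. Otherwise, if $Y_o^{I\cup\{m\}}=Y_o^I$, add $m$ to $I$.
3. Otherwise, follow the blame path of $I\cup\{m\}$ from $m$ until it first meets $\tau$. Add this branch to $\tau$.

Let $\mathcal T$ be the final tree. The final set $I$ satisfies

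$$Y_o^I=Y_o,\qquad I^c\subseteq S(\mathcal T).\tag{9}$$

Each new branch starts at an unprotected site, so it violates one of the three conditions of Step 2. Accordingly, it increases $k(v)$ at an old vertex, or creates a vertex with $k\ge2$, or creates at least $h$ state vertices. In each case $W$ is multiplied by at least $1/\varepsilon$. Writing $\mathrm{lf}(\tau)$ for the number of leaves, every possible output satisfies

$$W(\tau)\,\varepsilon^{\mathrm{lf}(\tau)}\ge1.\tag{10}$$

**Step 4: the probability of an output.** The output $\tau$ determines the whole run. When $m$ is visited, the current tree is spanned by $o$ and the leaves of $\tau$ that precede $m$. The site $m$ enters $I$ exactly when it is neither protected by that tree nor a leaf of $\tau$. Therefore the set $I_m(\tau)$ held when $m$ is visited and the final set $I(\tau)$ are deterministic functions of $\tau$.

Fix a possible output $\tau$ and a state vertex $v$. The edge $u(v)\to v$ was added with the branch of the earliest leaf $m$ in the subtree rooted at $u(v)$. So $\mathcal T=\tau$ implies that the fixed set $I_m(\tau)\cup\{m\}$ splits at $v$ and blames $u(v)$. This gives one event at each of a collection of distinct sites. Applying (6) in site order yields

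$$\Pr(\mathcal T=\tau)\le\omega(\tau).\tag{11}$$

**Step 5: summing over trees.** For a state site $v$, let $Z_v$ be the sum of $\omega W^2\varepsilon^{\mathrm{lf}}$ over all nontrivial trees with root $v$ in place of $o$. Put $Z_u=\varepsilon$ at action sites. Decompose a tree according to $u(v)$, and drop the requirement that its subtrees be disjoint. This gives

$$Z_v\le\sum_{k\ge1}\ \sum_{u\text{ in block }k}c_{uv}\,\xi^2\varepsilon^{-2(k-1)}Z_u\prod_{u'\in\mathrm{pa}(v)\text{ before }u}(1+Z_{u'}).\tag{12}$$

Let $g=1-R$ and $\zeta=g/(20D)$. Then $\varepsilon\le\zeta\le1/20$ and $D\xi^2\varepsilon\le g\zeta/20$. We show by induction in site order that $Z_v\le\zeta$ for $v\ne o$. In block $k$, the product in (12) is at most $e^{kg/20}\le2^k$. There are three contributions.

- State parents in the first block contribute at most $R\xi^2e^{g/20}\zeta\le e^{-9g/20}\zeta\le(1-g/3)\zeta$.
- Action parents in the first block contribute at most $2D\xi^2\varepsilon\le g\zeta/10$.
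- Later blocks contribute at most $\sum_{k\ge2}D\xi^2\varepsilon^{k-1}2^k\zeta\le8D\xi^2\varepsilon\zeta\le g\zeta/50$.

The total is at most $\zeta$, which completes the induction.

At $o$, the first block contributes at most $2D\xi^2\zeta\le\xi^2/10$, and the later blocks are bounded as before. Hence $Z_o\le\xi^2$. By (10) and (11),

$$\mathbb E\,\xi^{|\mathcal T|}\le\mathbb E\,W(\mathcal T)\le\xi+Z_o\le2R^{-1/2}.\tag{13}$$

**Step 6: conclusion.** Encode a tree in depth-first order. For each state vertex $v$ and each of its first $k(v)$ blocks, use $D$ bits to list the parents joined to $v$, and one bit to say whether another block follows. This code is prefix-free. So at most $2^{(D+1)n}\le p^{-2D^hn}$ trees have $|\tau|\le n$.

By (7)–(9), each possible output with $|\tau|\le n$ satisfies

$$\Pr(Y_o=1,\ \mathcal T=\tau)\le\Pr\big(Y_o^{I(\tau)}=1\big)\le p^{-D^hn}P_{\rm B}.$$

Together with (13), this shows that for every real $n\ge0$,

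$$\Pr(Y_o=1)\le2R^{-1/2}\xi^{-n}+p^{-3D^hn}P_{\rm B}.$$

If $P_{\rm B}=0$, let $n\to\infty$. Otherwise choose $n$ with $\xi^{-n}=P_{\rm B}^\theta$. By (4), the second term then also equals $P_{\rm B}^\theta$. ∎

### B.2 Proof of Theorem 2

In this subsection, $C$ and $\rho<1$ depend only on $(R,d,\lambda,G,\varphi)$, and $C$ may change from line to line. For a candidate column $w$, define the prediction error

$$e_{j,w}(s,z,a)=\big|\sigma(\alpha z_j+\langle w,x\rangle)-\sigma(\alpha z_j+\langle P^\star_{\cdot j},x\rangle)\big|\in[0,1].$$

Write $e_{j,w}(t)$ for its value at round $t$. Let $\mathsf T_P^a$ be the one-step expectation operator under graph $P$ and action $a$. Say that $V$ has *weights* $(A_j,B_j)_j$ if

$$|V(s,z)-V(\tilde s,\tilde z)|\le\sum_j\big(A_j|z_j-\tilde z_j|+B_j1\{s_j\ne\tilde s_j\}\big).$$

The *total weight* $\sum_j(A_j+B_j)$ bounds the oscillation of $V$.

**Lemma 1 (Sensitivity).** *Let $P$ be admissible.*

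*(i) Applying $V\mapsto\max_a\mathsf T_P^aV$ a total of $k$ times multiplies the total weight by at most $C\rho^k$.*

*(ii) Every finite-horizon optimal value function of $P$ has total weight at most $CN$.*

*(iii) If $V$ has weights $(A_j,B_j)_j$, then $|\mathsf T_P^aV-\mathsf T_{P^\star}^aV|\le\sum_j(A_j+LB_j)\,e_{j,P_{\cdot j}}$.*

*Proof.* Put $U_j=A_j+LB_j$. Couple the local transitions maximally. Then $\mathbb E[V(s',z')\mid s,a,z']$ is $U_j$-Lipschitz in $z'_j$, and changes by at most $\beta B_j$ when $s_j$ changes. Using common innovations in (1) gives (iii).

The same coupling shows that $\mathsf T_P^aV$ has weights

$$A'_j=\lambda_0U_j,\qquad B'_i=\beta B_i+L_\sigma L_x\sum_jP_{ij}U_j,\qquad\text{where }\lambda_0=\alpha L_\sigma.$$

These do not depend on $a$, so they are also weights for the maximum over feasible actions. With $b=L_\sigma L_xP_{\max}$, the new vector of sums $(\sum A'_j,\sum B'_j)$ is at most the old one multiplied by

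$$\Gamma=\begin{pmatrix}\lambda_0&\lambda_0L\\ b&\beta+bL\end{pmatrix}.$$

The eigenvalues of $\Gamma$ are real and nonnegative, with product $\lambda_0\beta<1$. Also $\det(\mathrm{Id}-\Gamma)=(1-\lambda_0)(1-R_0)>0$. So both eigenvalues are below one. The allowed parameters form a compact set, and hence $\|\Gamma^k\|\le C\rho^k$ uniformly. This proves (i).

Each round's reward has total weight at most $(L_r+1)N$. Summing a geometric series proves (ii). ∎

For an integer $\ell\ge1$, let $\mathcal E_{j,w}$ be the supremum of $\mathbb E\,e_{j,w}(\ell)$ over all initial conditions and feasible policies in the true system. By conditioning at round $t-\ell$, the expected error is at most $\mathcal E_{j,w}$ at any round at least $\ell$ steps after the start.

**Lemma 2 (Coverage).** *From every initial condition, untruncated Bernoulli$(p)$ actions give*

$$\mathbb E\,e_{j,w}(\ell)^2\ge\gamma_{j,w}:=\Big(\frac{\sqrt R}{3}\big(\mathcal E_{j,w}-C\rho^\ell\big)_+\Big)^{2/\theta}.$$

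*Proof.* The function $\max_ae_{j,w}$ has total weight at most $2+2d$. By Lemma 1(i), from every initial condition some policy has $\mathbb E\,e_{j,w}(\ell)\ge\mathcal E_{j,w}-C\rho^\ell$.

Fix the initial condition and condition on all innovations. Take as sites the coordinates of $a^0,s^1,a^1,\dots,s^\ell,a^\ell$, followed by a site $o$ that equals one with probability $e_{j,w}(\ell)$. Exposures are functions of earlier sites. By (1), any two configurations satisfy

$$|z_m^t-\tilde z_m^t|\le L_\sigma\sum_{k=1}^t\lambda_0^{k-1}\sum_iP^\star_{im}\big(L_x1\{s_i^{t-k}\ne\tilde s_i^{t-k}\}+1\{a_i^{t-k}\ne\tilde a_i^{t-k}\}\big).$$

The site $s_m^t$ therefore satisfies (3) with $L$ times these coefficients, together with coefficients $\beta$ and $1$ for its own previous state and action. Its state coefficients sum to at most $R_0$. This is condition (a).

The site $o$ has twice the displayed coefficients for $z_j^\ell$. It also has at most $4d$ parents at lag zero, each with coefficient one.

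Truncate all coefficients at one. Put lags up to $K$ in block $1$, and lags in $((k-1)K,kK]$ in block $k\ge2$. Each block has size at most $6dK=D$. By (5), the coefficients in block $k\ge2$ are at most $G^3\lambda^{(k-1)K}\le\varepsilon^{3(k-1)}$. This is condition (b).

Apply Theorem 1, and average over the innovations using the concavity of $x\mapsto x^\theta$. This gives

$$\mathcal E_{j,w}-C\rho^\ell\le3R^{-1/2}\big(\mathbb E_{\rm B}\,e_{j,w}(\ell)\big)^\theta,$$

where $\mathbb E_{\rm B}$ refers to Bernoulli actions. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 2.* We may assume that $u=T/\log N$ exceeds a large constant, since otherwise $\mathrm{Reg}_T\le NT$ suffices. Choose $\ell=O(\log u)$ so that the term $C\rho^\ell$ in Lemma 2 is at most $1/u$. Then $2(\ell+1)\le n<T$. Set

$$\Lambda=\log\Big(u\sum_j|\mathcal W_j|\Big).$$

Since $|\mathcal W_j|\le(N(1+G\lceil u\rceil))^d$, we have $\log N\le\Lambda\le C\log N\log u$.

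By Chernoff's bound, some exploration draw exceeds the budget with probability at most $ne^{-M/6}\le1/T$. We may therefore analyze untruncated draws, at an additional cost of $N$ in regret.

**Fit on the trial.** Let $\delta_t$ be the signed prediction error of a candidate $w$ at round $t$. Its squared loss exceeds that of $P^\star_{\cdot j}$ by $\sum_t(\delta_t^2-2\eta_j^{t+1}\delta_t)$. By Hoeffding's lemma, $\exp\sum_t(\eta_j^{t+1}\delta_t/2-\delta_t^2/8)$ is a supermartingale. So with probability at least $1-1/u$, the excess loss of every candidate for every arm is at least $\frac12\sum_t\delta_t^2-4\Lambda$.

Rounding $P^\star_{\cdot j}$ down gives a candidate with $|\delta_t|\le Gd/u$. Its excess loss is at most $3nGd/u\le C\log N$. Consequently,

$$\sum_{t<n}e_{j,\widehat P_{\cdot j}}(t)^2\le C\Lambda\qquad\text{for all }j.\tag{14}$$

**Transfer to all policies.** Cut the trial into $m=\lfloor n/(\ell+1)\rfloor$ windows of $\ell+1$ rounds. Let $X_i\in[0,1]$ be the value of $e_{j,w}^2$ at the last round of window $i$. Lemma 2 and the inequality $e^{-x}\le1-x/2$ on $[0,1]$ give

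$$\mathbb E[e^{-X_i}\mid\text{history at the start of window }i]\le e^{-\gamma_{j,w}/2}.$$

So with probability at least $1-1/u$, we have $\sum_iX_i\ge m\gamma_{j,w}/2-\Lambda$ for all $j$ and $w$. Combining this with (14),

$$\mathcal E:=\max_j\mathcal E_{j,\widehat P_{\cdot j}}\le\frac1u+C\Big(\frac{\Lambda\ell}n\Big)^{\theta/2}\le C\,u^{-\theta/(2+\theta)}\log u.\tag{15}$$

**Planning.** Condition on the trial. Let $V_t$ and $\widehat V_t$ be the true and fitted optimal values from round $t$, and let $\widehat Q_t$ be the fitted optimal action value. For any policy $\pi$ started at round $n$ in the true system, telescoping gives

$$\mathbb E^\pi\sum_{t=n}^{T-1}r(s^t,z^t,a^t)-\widehat V_n=\sum_{t=n}^{T-1}\mathbb E^\pi\Big[(\widehat Q_t-\widehat V_t)+\big(\mathsf T_{P^\star}^{a^t}-\mathsf T_{\widehat P}^{a^t}\big)\widehat V_{t+1}\Big].$$

The term $\widehat Q_t-\widehat V_t$ is nonpositive, and it is zero for the policy of Algorithm 1. By Lemma 1(ii) and (iii), the remaining terms sum to at most $CN(\ell+T\mathcal E)$ in absolute value. Apply the identity to the true optimal policy and to Algorithm 1. The algorithm's value from round $n$ is then at least $V_n-CN(\ell+T\mathcal E)$.

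Finally, $V_0\le nN+\sup V_n$, and $V_n$ has oscillation at most $CN$. Using (15) and including the failure events,

$$\mathrm{Reg}_T\le CN\Big(n+\ell+\frac Tu+Tu^{-\theta/(2+\theta)}\log u\Big)\le CNT\,u^{-\theta/(2+\theta)}\log u.$$

Any strict decrease in the exponent absorbs the factor $\log u$. ∎

### B.3 A hidden-source reduction

Both lower bounds use $\alpha=\beta=\nu=0$ and $M=N/2$. Fix a smooth, nondecreasing, 1-Lipschitz link $\sigma:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,1/4]$ and equals $x-3/8$ for $x\in[1/2,1]$.

States are binary, and an arm is *on* when its state is one. All constructions have $P_{\max}=1$, $L_x=1/4$, $L=4R$ and $L_r=1$, so $R_0=R$. Initial exposures are zero. All arms start off, except for designated roots, which are always on.

A *selector* is a subnetwork of at most $N/2$ arms with no incoming edges from outside. It comes with a family $\mathcal Q$ of $k$-element sets of *output arms*, where $k\le d$. Output arms emit $1/(4k)+s/4$. A set is *lit* if all its arms are on. The selector has parameters $(q,f,t_0)$ if:

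- under every policy and at every round, the expected fraction of lit sets is at most $f$;
- for each $Q\in\mathcal Q$, repeating some fixed action vector on the selector lights $Q$ with probability at least $q$ at every round $t\ge t_0$.

**Lemma 3.** *Given such a selector, suppose that $2(t_0+1)\le T\le q/(4f)$. Then every learner has regret at least $\sigma_kNTq/8$ on some instance, where $\sigma_k=\sigma(\frac14+\frac1{4k})>0$.*

*Proof.* Choose $Q\in\mathcal Q$ uniformly. Add $N/2$ target arms, each with weight $1/k$ from every arm of $Q$ and with reward $r_j=z_j$. All other rewards are zero, and any remaining arms are isolated. A target's next exposure is $\sigma_k$ if $Q$ is lit, and zero otherwise. The optimal value is therefore at least $\sigma_k(N/2)\,qT/2$.

Couple the learner's run with its run on the system whose target columns are zero. The latter run is independent of $Q$, and the two agree until $Q$ is first lit. So $Q$ is ever lit with probability at most $Tf\le q/4$. Averaged over $Q$, the learner earns at most $\sigma_k(N/2)\,qT/4$. ∎

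### B.4 Proof of Theorem 3

A *router* emits $3/4$ when off, and $1/2+a/2$ when on. It has two children, each joined to it with weight one. Their exposure is $3/8$ if the router is off. If it is on, their exposure is $1/8$ or $5/8$, according to its action. The left and right children are on at the next round with respective probabilities

$$R\min\{1,4(3/8-z)_+\}\qquad\text{and}\qquad R\min\{1,4(z-3/8)_+\}.$$

Thus a router that is on turns on the child selected by its action with probability $R$. The other child is off.

Take $d$ disjoint complete binary trees of depth $H$. Their internal vertices are routers, their roots are always on, and their leaves are output arms. Let $\mathcal Q$ consist of all choices of one leaf from each tree. By induction, at most one arm is on at each depth of each tree. Routing along the $d$ chosen paths lights a given set with probability $R^{Hd}$. This is a selector with

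$$q=R^{Hd},\qquad f=2^{-Hd},\qquad t_0=H,$$

and it has fewer than $d2^{H+1}$ arms.

For $R=1$, take $H=\lceil\log_2(4T)/d\rceil$. The assumptions on $T$ give $d2^{H+1}\le N/2$ and $2(H+1)\le T\le q/(4f)$. Lemma 3 proves the first claim with $c_d=\sigma_d/8$. Taking $T$ proportional to $N$ shows that $\kappa^\star(R,d)=0$ for $R\ge1$. Theorem 2 gives $\kappa^\star(R,d)>0$ for $R<1$.

For $1/2<R<1$, take $H=\lceil\log(4T)/(d\log(2R))\rceil$ and $N=d2^{H+2}$. For large $T$, Lemma 3 applies with

$$q\ge R^d(4T)^{-\log(1/R)/\log(2R)}.$$

Here $N$ is of the order of a fixed positive power of $T$. So $\log N=O(\log T)$, and $M\ge12\log T$ for large $T$. The bound on $\kappa^\star$ follows. ∎

### B.5 Proof of Theorem 4

**Achievability.** Theorem 2 gives $\kappa^\star\ge\theta/3$. In the stated range,

$$D=O(d\log d),\qquad h=O\Big(\frac{\log d}{\log(1/R)}\Big),\qquad\frac1{\log\xi}\le4d^{1/10}.$$

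By (4), $\log(3/\theta)=O(h\log D+\log d)=O(\log^2d/\log(1/R))$.

**Impossibility.** We build a layered selector in which only the actions of the roots matter. The states of the top layer at a given round depend only on the root actions at one earlier round and on independent transition noise. We track two numbers:

- for each top arm, some vector of root actions turns it on with probability at least $q$;
- for every vector of root actions, a uniformly random top arm is on with probability at most $f$.

The second bound then holds under every adaptive policy, by conditioning on the root actions at the relevant round. Before those actions can reach the top layer, all its arms are off.

Start with one root router and its two children. This gives $q=R$ and $f=R/2$.

A *stage with fan-in $m$ and threshold $b$* takes $m$ disjoint copies of the current network, whose top arms now emit $1/2+s/4$. It adds one new arm for each choice of one top arm from every copy, with incoming weights $1/m$. If $X$ of its parents are on, the new arm has exposure $z=1/8+X/(4m)$. It turns on with probability

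$$\min\Big\{1,\,4R\Big(z-\frac18-\frac b{4m}\Big)_+\Big\}=\frac{R(X-b)_+}m.$$

The copies can be controlled separately, and they are independent given the root actions. A uniformly random new arm has independent uniformly random parents. So the new network has parameters

$$q'=R(q-b/m),\qquad f'=\Pr\big(\mathrm{Bin}(m,f)>b\big).\tag{16}$$

We apply three kinds of stages. Throughout, $d$ exceeds an absolute constant.

*Separation.* Use one stage with $m=d$ and $b=3Rd/4$. By (16) and Chernoff's bound,

$$q\ge R^2/4,\qquad f\le e^{-Rd/24}\le1/(8d).$$

*Amplification.* Use $J=\lfloor\log d/(10\log(1/R))\rfloor\ge1$ stages with $m=d$ and $b=\sqrt d$. When $f\le1/(8d)$, each such stage gives

$$f'\le(e\sqrt d\,f)^{\sqrt d}\le f^{\sqrt d/2}.$$

Put $A=(\sqrt d/2)^J$. After these stages $f\le d^{-A}$, and by (16),

$$q\ge\frac{R^{J+2}}4-\frac{d^{-1/2}}{1-R}\ge\frac{d^{-3/10}}4-d^{-2/5}\ge d^{-2/5}.$$

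*Scaling.* Use $i$ stages with $m=2$ and $b=1$. By independence, each gives $q'\ge Rq^2/2$ and $f'\le f^2$. The quantity $Rq/2$ starts at $1/d$ or more, and its lower bound is squared at each stage. We may therefore take

$$q=d^{-2^i},\qquad f=d^{-A2^i}.$$

Make the top arms output arms with $k=1$, and let $\mathcal Q$ consist of the singletons. This is a selector with $t_0=J+i+2$. Each scaling stage turns $n$ arms into at most $n^2+2n$ arms, so the logarithm of its size is $O_{d,R}(2^i)$.

Take $T=\lfloor d^{(A-1)2^i}/4\rfloor$. Let $N$ be twice the larger of $T$ and the size of the selector. For large $i$ we have $M\ge12\log T$, $\log N=O_{d,R}(\log T)$ and $T\ge2(t_0+1)$. Lemma 3 gives

$$\mathrm{Reg}_T\ge\frac{NT}{64}\,d^{-2^i}\ge\frac{NT}{64}\,(8T)^{-1/(A-1)}.$$

Letting $i\to\infty$ shows that $\kappa^\star\le1/(A-1)$. Finally, $J\ge\log d/(20\log(1/R))$, so

$$\log(A-1)\ge c\,\frac{\log^2d}{\log(1/R)}.\qquad∎$$
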